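\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{dsfont}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\1}{\mathds{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\begin{document}

\title{Random density matrices from arbitrary subspaces: A complementarity relation for the Bures metric and limits on quantum masking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The distinguishability of reduced density matrices is well understood for pure states drawn uniformly from a whole bipartite Hilbert space. We ask how small it can be for states drawn from an arbitrary subspace. For all finite dimensions, we prove a sharp complementarity relation between the Bures metrics of the two subsystems. For a random orthogonal pair in any subspace, it implies that the two mean fidelities sum to at most $4/3$, and that the two mean relative entropies sum to at least $2$. The two mean discrimination errors, averaged over a uniform prior, sum to at most $1/3$. The first bound is attained by a two-dimensional subspace. The other two are attained in every subspace dimension, and we give their sharp forms for every overlap. For the prior-averaged error, this determines the optimal approximate masking of quantum information by isometries into two shares of unrestricted size. For the root fidelity we do not find the exact optimum, but show that it is at most $\sqrt{2/3}$ and strictly above $\pi/4$, the limit of encodings that copy a measurement outcome.
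\end{abstract}

\maketitle

\section{Introduction}

Quantum information stored in a composite system is often accessible only through its parts. How well a part can distinguish two states of the whole is therefore a basic question in cryptography, in error correction and in the study of thermalization.

Consider two density matrices $\rho_1$ and $\rho_2$. Their fidelity~\cite{U1976} is
\begin{equation}
\cF=\Big(\tr\sqrt{\sqrt{\rho_1}\rho_2\sqrt{\rho_1}}\Big)^2,
\end{equation}
and their squared Bures distance is $2-2\sqrt{\cF}$. We also use the trace distance $T=\frac12\|\rho_1-\rho_2\|_1$, the relative entropy $S=\tr\rho_1(\ln\rho_1-\ln\rho_2)$, and
\begin{equation}
\label{err}
\cE=\int_0^1\frac{1-\|p\rho_1-(1-p)\rho_2\|_1}{2}\,dp .
\end{equation}
The integrand is Helstrom's minimal error probability for identifying the state from one copy when the prior $p$ is known. We call $\cE$ the prior-averaged error.

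For reduced states of Haar-random pure states, the mean fidelity was studied by \.Zyczkowski and Sommers~\cite{ZS2005}. Explicit formulas for the mean and variance of the squared Bures distance were derived in Refs.~\cite{LAK2021,LK2022}. For two large subsystems of equal size, $\sqrt{\cF}\to3/4$ and $S\to3/2$~\cite{PPZ2016,KF2021}. Laha and Kumar~\cite{LK2022} compared their formulas with coupled kicked tops and a spin chain, and asked how far the agreement extends. Physical states are usually confined to a symmetry sector or an energy window. This raises the question of what remains true in an arbitrary subspace. In particular, how small can a subspace make the distinguishability on both sides of the cut?

Exact indistinguishability on both sides is excluded by the no-hiding and no-masking theorems~\cite{BP2007,MPSS2018}. Li and Modi~\cite{LM2020} considered encodings into shares of dimensions $n$ and $m$ for which all local root fidelities are at least $1-\epsilon$. They obtained
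\begin{equation}
\label{LM}
\epsilon\ge\frac{\sqrt2}{72}\left(\sqrt{1+\frac{36}{\min(n,m)}}-1\right),
\end{equation}
and posed the problems of testing this bound and of finding optimal approximate maskers. The bound is below $0.07$ for $n,m\ge2$ and vanishes for large shares. Some dimension-independent obstruction follows from the complementarity arguments of Ref.~\cite{HW2012}, but these do not give optimal constants. Exact optima were recently found for a related task, hiding the label of a channel in two qubit shares~\cite{BL2026}. We are not aware of earlier sharp constants for pairs of states with unrestricted shares.

In this work we obtain such constants from a single inequality for the Bures metric. For random orthogonal pairs it gives a bound on the mean fidelity which is sharp for qubits. For pairs of any overlap it gives bounds on the means of $S$ and $\cE$ which are sharp in every input dimension. It also replaces Eq.~\eqref{LM} by $\epsilon\ge1-\sqrt{2/3}>0.183$, while we show that $\epsilon<1-\pi/4<0.215$ is possible with large shares. Copying a measurement outcome turns out to be optimal for $\cE$, but not for the root fidelity.

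Section~\ref{sec2} contains the complementarity relation and the bound on the mean fidelity. Section~\ref{sec3} treats $S$ and $\cE$. In Sec.~\ref{sec4} we apply these results to masking, and in Sec.~\ref{sec5} we summarize and list what remains open. The longer calculations are given in the Appendixes.

\section{Bures metric and mean fidelity in an arbitrary subspace}
\label{sec2}

All spaces are finite dimensional. An \emph{encoding} is an isometry $V:\mathbb{C}^d\to\mathcal{H}_n\otimes\mathcal{H}_m$ with $d\ge2$. Its range is the subspace in question. We call the two subsystems $A$ and $B$, and use $X$ for either of them. Let $Y(\psi)$ be the $n\times m$ coefficient matrix of $V\psi$. The partial traces define the channels
\begin{align}
\cN_A(\kb{\psi}{\phi})&=Y(\psi)Y(\phi)^\dagger,\nonumber\\
\cN_B(\kb{\psi}{\phi})&=[Y(\phi)^\dagger Y(\psi)]^{\mathsf T}.
\end{align}
Every channel and its complementary channel arise in this way. For unit vectors $\psi_1,\psi_2$, we write $\cF_X$, $T_X$, $S_X$ and $\cE_X$ for the quantities above, evaluated on the states $\cN_X(\kb{\psi_i}{\psi_i})$. We will use Uhlmann's formula~\cite{U1976},
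\begin{equation}
\label{uhl}
\sqrt{\cF(Y_1Y_1^\dagger,Y_2Y_2^\dagger)}=\|Y_1^\dagger Y_2\|_1 .
\end{equation}

A \emph{copying encoding} has the form
\begin{equation}
\label{copy}
V\psi=\sum_j\langle w_j|\psi\rangle\,|a_j\rangle|b_j\rangle,\quad
\sum_j\kb{w_j}{w_j}=\1,
\end{equation}
with orthonormal families $\{a_j\}$ and $\{b_j\}$. It performs a rank-one measurement coherently and gives the outcome to both parties. In suitable bases all its matrices $Y(\psi)$ are diagonal.

\subsection{A fixed state and its perturbations}

Let $\rho$ be a density matrix and $Z$ an operator on its support. In an eigenbasis of $\rho$, with nonzero eigenvalues $p_i$, put
\begin{equation}
\label{I}
\cI_\rho(Z)=\sum_{i,j}\frac{2|Z_{ij}|^2}{p_i+p_j}
=2\int_0^\infty\!\tr(Z^\dagger e^{-\tau\rho}Ze^{-\tau\rho})\,d\tau .
\end{equation}
For Hermitian $Z$ this is the quantum Fisher information, which is four times the Bures metric~\cite{BC1994}. For an input state $\omega=\sum_k\kb{\phi_k}{\phi_k}$ we define
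\begin{equation}
\label{chi}
\chi_X(\omega)=\sum_{k,l}\cI_{\cN_X(\omega)}\big(\cN_X(\kb{\phi_k}{\phi_l})\big).
\end{equation}
Two decompositions of $\omega$, padded with zero vectors, differ by a unitary matrix. Hence $\chi_X$ depends only on $\omega$.

\begin{theorem}
\label{th1}
For every encoding and every input state $\omega$,
\begin{equation}
\label{main}
\chi_A(\omega)\,\chi_B(\omega)\ge1 .
\end{equation}
Equality holds if $\cN_A(\omega)$ and $\cN_B(\omega)$ are both maximally mixed. For a copying encoding, $\chi_A=\chi_B=1$ for all $\omega$.
\end{theorem}

To prove this, put $Y_k=Y(\phi_k)$, $P=\sum_kY_kY_k^\dagger$ and $Q=\sum_kY_k^\dagger Y_k$. For $\kappa>0$, let
\begin{equation}
U(\tau)=\sum_kY_k^\dagger e^{-\tau P}Y_k,\quad
W(\tau)=\sum_kY_ke^{-\kappa\tau Q}Y_k^\dagger .
\end{equation}
In Appendix~\ref{appA} we derive the identity
\begin{align}
\label{sos}
\frac{\kappa\chi_A+\kappa^{-1}\chi_B}{2}-1
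=\int_0^\infty\Big(&\kappa\|U(\tau)-Qe^{-\kappa\tau Q}\|_2^2\nonumber\\
&+\|W(\tau)-Pe^{-\tau P}\|_2^2\Big)d\tau ,
\end{align}
where $\|\cdot\|_2$ is the Hilbert-Schmidt norm. The right side is nonnegative, and minimizing the left side over $\kappa$ gives Eq.~\eqref{main}. The right side vanishes for $\kappa=m/n$ if $P=\1/n$ and $Q=\1/m$. It vanishes for $\kappa=1$ if all $Y_k$ are diagonal. In both cases Eq.~\eqref{main} forces $\kappa\chi_A=\kappa^{-1}\chi_B=1$. This proves the theorem.

The relation has a direct statistical meaning. Parametrize the input as $(\1+\sum_\mu\theta_\mu G_\mu)/d$, using $d^2-1$ traceless Hermitian matrices with $\tr G_\mu G_\nu=d\,\delta_{\mu\nu}$. Let $J_X$ be the trace of the quantum Fisher information matrix of subsystem $X$ at $\theta=0$. Then $\chi_X(\1/d)=(1+J_X)/d$, so that
\begin{equation}
\label{fisher}
(1+J_A)(1+J_B)\ge d^2 .
\end{equation}
One subsystem therefore has $J_X\ge d-1$. By the Gill-Massar inequality~\cite{GM2000}, this is at least as much as any measurement on one copy of the entire input provides.

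If $R$ purifies $\omega$, then $\ln\chi_X$ is the measured R\'enyi divergence of order two between $\rho_{RX}$ and $\1\otimes\rho_X$. For the sandwiched divergence~\cite{T2016}, or that of Ref.~\cite{HT2024}, the analog of Eq.~\eqref{main} follows from known facts. At order two these divergences dominate the relative entropy, and the conditional entropies of $R$ given $A$ and given $B$ sum to zero. The measured divergence is smaller and need not dominate the relative entropy, so this argument does not apply. It is the measured version that controls the fidelity.

\subsection{Two random states}

A \emph{random pair of overlap $r$} is the image, under a Haar-random unitary of $\mathbb{C}^d$, of two unit vectors with $|\langle\psi_1|\psi_2\rangle|=r$. Averages are denoted by $\av{\cdot}$.

\begin{theorem}
\label{th2}
For every encoding,
\begin{equation}
\label{fid}
\big(4-3\lambda\av{\cF_A}\big)\big(4-3\lambda\av{\cF_B}\big)\ge4 ,
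\end{equation}
where $\lambda=1$ for a random orthogonal pair and $\lambda=2d/(2d+1)$ for two independent Haar-random inputs. In particular, $\av{\cF_A}+\av{\cF_B}\le4/(3\lambda)$. For orthogonal pairs and $d=2$, both bounds are attained.
\end{theorem}

We first relate the fidelity to $\cI$. Let $\rho_1,\rho_2\ge0$ be unnormalized, with $P=\rho_1+\rho_2$ of unit trace, and put $M=\rho_1-\rho_2$. On the support of $P$, let $\Lambda$ be the Hermitian solution of $P\Lambda+\Lambda P=2M$. In an eigenbasis of $\Lambda$, with eigenvalues $\ell_j$, we have $M_{jj}=\ell_jP_{jj}$ and $\cI_P(M)=\sum_jP_{jj}\ell_j^2$. Measuring in this basis cannot decrease the fidelity, so
\begin{equation}
\label{FI}
4\cF(\rho_1,\rho_2)\le\Big(\sum_jP_{jj}\sqrt{1-\ell_j^2}\Big)^2\le1-\cI_P(M).
\end{equation}

Now let $\Phi=(\phi_1,\phi_2)$ be a $d\times2$ matrix with $\|\Phi\|_2=1$, and let $\omega=\Phi\Phi^\dagger$. Expanding Eq.~\eqref{chi} in Pauli matrices gives
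\begin{equation}
\label{pauli}
2\chi_X(\omega)=1+\sum_{a=x,y,z}\cI_{\cN_X(\omega)}\big(\cN_X(\Phi\sigma_a\Phi^\dagger)\big).
\end{equation}
Suppose that $\Phi$ is random and that its law is invariant under right multiplication by $2\times2$ unitaries. The three terms of the sum then have the same mean. We apply Eq.~\eqref{FI} with $M=\cN_X(\Phi\sigma_z\Phi^\dagger)$. For the inputs $\psi_i=\phi_i/\|\phi_i\|$ this gives
\begin{equation}
\big\langle4\|\phi_1\|^2\|\phi_2\|^2\cF_X\big\rangle\le\frac{4-2\av{\chi_X}}{3}.
\end{equation}

For orthogonal pairs we take $\Phi=(\psi_1,\psi_2)/\sqrt2$. For independent inputs we take $\Phi$ uniform on the unit sphere. Then $\|\phi_1\|^2=1-\|\phi_2\|^2$ has the beta distribution with parameters $(d,d)$ and is independent of $\psi_1,\psi_2$. In both cases the left side equals $\lambda\av{\cF_X}$, so $4-3\lambda\av{\cF_X}\ge2\av{\chi_X}$. Equation~\eqref{fid} follows from
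\begin{equation}
\av{\chi_A}\av{\chi_B}\ge\av{\sqrt{\chi_A\chi_B}}^2\ge1 .
\end{equation}
The bound on the sum follows because the two positive factors in Eq.~\eqref{fid} must add up to at least $4$.

Finally, take the qubit encoding $|j\rangle\mapsto|j\rangle|j\rangle$. A random orthogonal pair has $\cF_X=4x(1-x)$ with $x$ uniform on $[0,1]$. Hence $\av{\cF_X}=2/3$, which gives equality.

For the whole space, with $n=m$ and $d=n^2$, Theorem~\ref{th2} bounds the mean fidelity computed in Refs.~\cite{ZS2005,LK2022} by $2/3+1/(3n^2)$. Thus the Bures distance of order one found there survives, on at least one side of the cut, in every subspace.

\section{Mean relative entropy and mean error probability}
\label{sec3}

For $0<r<1$ we define
\begin{equation}
\label{b}
b(r)=\frac{r-(1-r^2)\artanh r}{r^3}=\sum_{j\ge1}\frac{2r^{2j-2}}{4j^2-1},
\end{equation}
with limiting values $b(0)=2/3$ and $b(1)=1$. We also put
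\begin{equation}
e(r)=\frac14-\frac{(1-r^2)\,b(r)}{8}.
\end{equation}
The coefficients in Eq.~\eqref{b} decrease, so $e(r)\ge e(0)=1/6$.

\begin{theorem}
\label{th3}
For every encoding and a random pair of overlap $r\in[0,1)$,
\begin{align}
\av{S_A}+\av{S_B}&\ge2(1-r^2),\label{rel}\\
\av{\cE_A}+\av{\cE_B}&\le2e(r).\label{errb}
\end{align}
Every copying encoding gives equality in both bounds. No other encoding gives equality in Eq.~\eqref{errb}.
\end{theorem}

The proof uses the Kubo-Mori metric, which is the Hessian of $\tr\rho\ln\rho$. For Hermitian $Z$ on the support of $\rho$, it is
\begin{align}
\cK_\rho(Z)&=\int_0^\infty\tr\big[\big(Z(\rho+s)^{-1}\big)^2\big]ds\nonumber\\
&=\sum_{i,j}\frac{\ln p_i-\ln p_j}{p_i-p_j}|Z_{ij}|^2 .
\end{align}
The logarithmic mean is at most the arithmetic mean, so $\cK_\rho\ge\cI_\rho$. For traceless $Z$ we have $\cK_\rho(c\rho+Z)=c^2+\cK_\rho(Z)$. With $\rho(u)=u\rho_1+(1-u)\rho_2$, the two quantities of interest are given by
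\begin{align}
S(\rho_1\|\rho_2)+S(\rho_2\|\rho_1)&=\int_0^1\cK_{\rho(u)}(\rho_1-\rho_2)\,du,\label{SK}\\
\cE&=\frac14-\frac1{16}\cK_{\rho(1/2)}(\rho_1-\rho_2).\label{EK}
\end{align}
The first identity follows by integrating the second derivative of $\tr\rho(u)\ln\rho(u)$, and both of its sides may be infinite. The second belongs to the integral representations of Refs.~\cite{F2023,HT2024}. A short derivation is included in Appendix~\ref{appB}.

By conditioning on the plane spanned by the pair, it suffices to prove the bounds for $d=2$. Write $\omega_{\mathbf v}=(\1+\mathbf v\cdot\boldsymbol\sigma)/2$ and
\begin{equation}
H(\mathbf v)=\sum_{X=A,B}\tr\cN_X(\omega_{\mathbf v})\ln\cN_X(\omega_{\mathbf v}).
\end{equation}
The supports of the outputs are constant for $|\mathbf v|<1$, so $H$ is smooth there. Let $h(r)$ be its average over the sphere $|\mathbf v|=r$.

Choose the $z$ axis along $\mathbf v$, and take $\Phi=\sqrt{\omega_{\mathbf v}}$ in Eq.~\eqref{pauli}. Then
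\begin{align}
\Phi\sigma_{x,y}\Phi&=\sqrt{1-r^2}\,\sigma_{x,y}/2,\nonumber\\
\Phi\sigma_z\Phi&=r\omega_{\mathbf v}+(1-r^2)\,\sigma_z/2 .
\end{align}
Theorem~\ref{th1} gives $\chi_A+\chi_B\ge2$. Using $\cI\le\cK$, we obtain
\begin{align}
4\le2(\chi_A+\chi_B)\le{}&2(1+r^2)+(1-r^2)^2\partial_z^2H\nonumber\\
&+(1-r^2)(\partial_x^2H+\partial_y^2H).\label{pde}
\end{align}
We average over rotations. For a radial function the radial second derivative is $h''$, and each transverse one is $h'/r$. Therefore
\begin{equation}
\label{ode}
(1-r^2)h''(r)+\frac2r\,h'(r)\ge2 .
\end{equation}
Multiplication by $r^2/(1-r^2)^2$ turns this into
\begin{equation}
\frac{d}{dr}\,\frac{r^2h'(r)}{1-r^2}\ge\frac{2r^2}{(1-r^2)^2}
=\frac{d}{dr}\,\frac{r^3b(r)}{1-r^2}.
\end{equation}
Integrating from zero, we find
\begin{equation}
\label{hb}
h'(r)\ge r\,b(r).
\end{equation}

A random pair of overlap $r$ is a random rotation of the Bloch vectors $(\pm s_0,0,r)$, where $s_0=\sqrt{1-r^2}$. At their midpoint the chord joining them is transverse, so Eq.~\eqref{EK} gives
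\begin{equation}
\av{\cE_A}+\av{\cE_B}=\frac12-\frac{s_0^2}{4}\,\frac{h'(r)}{r}.
\end{equation}
At $r=0$ we read $h'(r)/r$ as $h''(0)$. The two states are exchangeable, so Eq.~\eqref{SK} and Tonelli's theorem give
\begin{align}
\av{S_A}+\av{S_B}&=s_0\int_{-s_0}^{s_0}\partial_s^2\,h\big(\sqrt{r^2+s^2}\big)\,ds\nonumber\\
&=2s_0^2\,h'(1^-).
\end{align}
Equations~\eqref{rel} and~\eqref{errb} now follow from Eq.~\eqref{hb}.

For a copying encoding all outputs on a given side commute. Hence $\cK=\cI$, and also $\chi_A=\chi_B=1$, so every step is an equality. The converse for Eq.~\eqref{errb} is proved in Appendix~\ref{appC}.

For independent Haar-random inputs $\av{r^2}=1/d$, so $\av{S_A}+\av{S_B}\ge2(1-1/d)$. For large $d$, the smallest possible mean relative entropy, averaged over the two sides, is therefore one nat. The random matrix value $3/2$ lies well above it.

\section{Application to approximate masking}
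\label{sec4}

A masker must hide every pair of inputs from both parties. We therefore define
\begin{align}
\cE_d^*&=\sup_V\min_{X,\psi_1,\psi_2}\cE_X,\qquad
f_d^*=\sup_V\min_{X,\psi_1,\psi_2}\sqrt{\cF_X},\nonumber\\
T_d^*&=\inf_V\max_{X,\psi_1,\psi_2}T_X ,
\end{align}
where $V$ ranges over all encodings of $\mathbb{C}^d$ with arbitrary finite $n$ and $m$. Reference~\cite{LM2020} takes $n=d$. Our impossibility bounds include that case, whereas our constructions use larger shares.

\begin{theorem}
\label{th4}
There is an absolute constant $c>0$ such that, for every $d\ge2$,
\begin{gather}
\cE_d^*=\frac16,\qquad \frac\pi4+c\le f_d^*\le\sqrt{\frac23},\\
\frac{2}{2+\pi}\le T_d^*\le\frac12 .
\end{gather}
Copying encodings approach $\cE_d^*$. The supremum of their worst-case root fidelity is $\pi/4$, so they do not approach $f_d^*$.
\end{theorem}

\subsection{Bounds for all encodings}

The worst pair is at least as distinguishable as the average orthogonal pair. Thus Theorems~\ref{th2} and~\ref{th3} give $f_d^*\le\sqrt{2/3}$ and $\cE_d^*\le1/6$.

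For the trace distance, take an orthogonal pair and let $Z=\cN_B(\kb{\psi_1}{\psi_2})$. By Eq.~\eqref{uhl}, $\sqrt{\cF_A}=\|Z\|_1$. In an eigenbasis of a unitary polar factor of $Z$, we have
\begin{equation}
\|Z\|_1\le\sum_j|Z_{jj}|\le\frac\pi2\int_0^{2\pi}\frac{\|e^{i\varphi}Z+e^{-i\varphi}Z^\dagger\|_1}{2}\,\frac{d\varphi}{2\pi},
\end{equation}
because $|\cos\varphi|$ has mean $2/\pi$. The integrand is $T_B$ for the orthogonal pair $(\psi_1\pm e^{-i\varphi}\psi_2)/\sqrt2$. Since $1-T_A\le\sqrt{\cF_A}$~\cite{FG1999}, averaging gives $\av{T_A}+\frac\pi2\av{T_B}\ge1$. Adding the same bound with $A$ and $B$ exchanged yields
\begin{equation}
\label{Tsum}
\av{T_A}+\av{T_B}\ge\frac{4}{2+\pi},
\end{equation}
and hence the lower bound on $T_d^*$.

Next, restrict a copying encoding to a plane. The projected vectors $w_j$ satisfy $\sum_j\|w_j\|^2=2$. For a random orthogonal pair in this plane,
\begin{equation}
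\av{\sqrt{\cF_X}}=\sum_j\|w_j\|^2\int_0^1\sqrt{x(1-x)}\,dx=\frac\pi4 .
\end{equation}
Its worst-case root fidelity is therefore at most $\pi/4$.

\subsection{Constructions}

Let $C(g)$ be a complex symmetric matrix depending linearly on $g\in\mathbb{C}^k$. We normalize it so that $\av{\|C(g)\|_2^2}=1$ for a standard complex Gaussian $g$. Take independent $k\times d$ standard complex Gaussian matrices $G_1,G_2,\ldots$, and put
\begin{equation}
\widetilde Y_N(\psi)=N^{-1/2}\bigoplus_{j=1}^NC(G_j\psi).
\end{equation}
Then $\|\widetilde Y_N(\psi)\|_2^2=\langle\psi|\Gamma_N|\psi\rangle$, where $\Gamma_N\to\1$ almost surely. For large $N$, the matrices $Y_N(\psi)=\widetilde Y_N(\Gamma_N^{-1/2}\psi)$ thus define an encoding. They are symmetric, so the two reduced states coincide.

Both $\sqrt{\cF}$ and $\|p\rho_1-(1-p)\rho_2\|_1$ are additive over direct sums. Apart from the factor $1/N$, the $j$th summand is Lipschitz in $(\psi_1,\psi_2,p)$ on bounded sets, with an integrable constant $O(\|G_j\|_2^2)$. By the law of large numbers, both quantities almost surely converge uniformly to their Gaussian means. These means depend on the pair only through its overlap $r$.

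We first take the scalar $C(g)=g$, which gives copying encodings. In the limit they implement the uniform measurement studied in Ref.~\cite{MWW2009}. By Theorem~\ref{th3}, the mean of $\cE_X$ at overlap $r$ equals $e(r)$ for each of them. The uniform limit of $\cE_X$ is therefore $e(r)\ge1/6$, and so $\cE_d^*=1/6$. The difference of the two input projectors has nonzero eigenvalues $\pm\sqrt{1-r^2}$. Hence
\begin{equation}
T_X\to\tfrac12\sqrt{1-r^2}\,\av{|\xi_1-\xi_2|}=\tfrac12\sqrt{1-r^2},
\end{equation}
where $\xi_1,\xi_2$ are independent unit exponential variables. This gives $T_d^*\le1/2$.

For the fidelity, let $L(g)$ be any measurable matrix function with $LL^\dagger=CC^\dagger$. Choose the phases so that $\langle\psi_1|\psi_2\rangle=r$. The vectors $g_i=G_1\psi_i$ can be represented as $\sqrt r\,\zeta_0+\sqrt{1-r}\,\zeta_i$, with independent standard Gaussians $\zeta_0,\zeta_1,\zeta_2$. Given $\zeta_0$, they are independent and identically distributed. Equation~\eqref{uhl} and Jensen's inequality give
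\begin{equation}
\label{LL}
\lim_{N\to\infty}\sqrt{\cF_X}\ge\av{\tr L(g_1)^\dagger L(g_2)}\ge\|\av{L}\|_2^2
\end{equation}
for every pair. With $C=g$ and $L=|g|$, the right side is $\pi/4$. Copying encodings therefore approach this value.

To exceed it, let $g=(u,v)$ and $y=u+v$. Before normalization, we take
\begin{equation}
\label{C}
C=\begin{pmatrix}u&\delta y\\ \delta y&4\delta y\end{pmatrix},\qquad
\av{\|C\|_2^2}=1+36\delta^2 .
\end{equation}
Let $L$ be the lower triangular Cholesky factor of $CC^\dagger$. In Appendix~\ref{appD} we show that, as $\delta\to0^+$,
\begin{equation}
\label{gain}
\frac{\|\av{L}\|_2^2}{\av{\|C\|_2^2}}=\frac\pi4\Big[1+(8\sqrt2-10)\,\delta^3+o(\delta^3)\Big].
\end{equation}
Since $8\sqrt2>10$, a fixed small $\delta$ gives a value $\pi/4+c$ with $c>0$. This constant does not depend on $d$, and the proof of Theorem~\ref{th4} is complete.

\section{Summary and outlook}
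\label{sec5}

We have proved a sharp complementarity relation between the Bures metrics at the two outputs of an isometry. It bounds the mean fidelity, relative entropy and prior-averaged error of random states in every subspace of a finite bipartite system. The last two bounds are sharp for every input dimension and overlap. For the prior-averaged error, they settle approximate masking with unrestricted shares.

Two constants remain undetermined. The optimal root fidelity lies between $0.785$ and $0.817$, and it is not the value obtained by copying. For the trace distance we conjecture that the right side of Eq.~\eqref{Tsum} can be raised to $1$, which would give $T_d^*=1/2$. We have not proved this. It would be an equality both for copying encodings and for the encoding that hands the whole input to one party.

\appendix

\section{Proof of Eq.~\eqref{sos}}
\label{appA}

Restricting the two subsystems to the relevant supports, we may assume $P,Q>0$. Both have unit trace. Equations~\eqref{I} and~\eqref{chi} give
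\begin{align}
\chi_A&=2\int_0^\infty\sum_{k,l}\tr\big(Y_lY_k^\dagger e^{-\tau P}Y_kY_l^\dagger e^{-\tau P}\big)d\tau\nonumber\\
&=2\int_0^\infty\|U(\tau)\|_2^2\,d\tau .
\end{align}
The form $\cI_\rho(Z)$ is unchanged when $\rho$ and $Z$ are both transposed. The same calculation, with $\tau$ replaced by $\kappa\tau$, therefore gives $\chi_B=2\kappa\int_0^\infty\|W(\tau)\|_2^2\,d\tau$.

We now expand the squares in Eq.~\eqref{sos}. The terms quadratic in $U$ and $W$ contribute $(\kappa\chi_A+\kappa^{-1}\chi_B)/2$. The terms without $U$ and $W$ contribute
\begin{equation}
\int_0^\infty\big(\kappa\tr Q^2e^{-2\kappa\tau Q}+\tr P^2e^{-2\tau P}\big)d\tau=1 .
\end{equation}
For the cross terms, put $z(\tau)=\sum_k\tr(Y_k^\dagger e^{-\tau P}Y_ke^{-\kappa\tau Q})$. Then
\begin{equation}
-z'(\tau)=\kappa\tr\big(UQe^{-\kappa\tau Q}\big)+\tr\big(WPe^{-\tau P}\big).
\end{equation}
Since $z(0)=1$ and $z(\infty)=0$, the cross terms contribute $-2$. The three contributions add up to Eq.~\eqref{sos}.

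\section{Proof of Eq.~\eqref{EK}}
\label{appB}

Put $P=(\rho_1+\rho_2)/2$, $M=(\rho_1-\rho_2)/2$ and $M_s=(P+s)^{-1/2}M(P+s)^{-1/2}$. Then $\|M_s\|_\infty\le1$. Let $\nu(Z,t)$ be the number of eigenvalues of $Z$ above $t$. By Sylvester's law of inertia, $\nu(M-tP,ts)=\nu(M_s,t)$ for $s,t>0$. The trace of the positive part is therefore
\begin{equation}
\tr(M-tP)_+=t\int_0^\infty\nu(M_s,t)\,ds .
\end{equation}
We integrate over $t\in[0,1]$ and add the same formula for $-M$. This gives
\begin{equation}
\sum_\pm\int_0^1\tr(\pm M-tP)_+\,dt=\frac12\int_0^\infty\tr M_s^2\,ds=\frac{\cK_P(M)}2 .
\end{equation}
Since $\|tP\mp M\|_1=t+2\tr(\pm M-tP)_+$, we obtain
\begin{equation}
\int_{-1}^1\|tP+M\|_1\,dt=1+\cK_P(M).
\end{equation}
With $t=2p-1$, Eq.~\eqref{err} becomes $\cE=[1-\cK_P(M)]/4$, which is Eq.~\eqref{EK}.

\section{Equality in Eq.~\eqref{errb}}
\label{appC}

Suppose that equality holds for some $r<1$. The bound holds in each plane separately, so equality holds in almost every plane. In such a plane Eq.~\eqref{ode} is an equality on $[0,r]$, and in particular at the origin. By Eq.~\eqref{pde}, $\chi_A+\chi_B=2$ at the maximally mixed state of the plane.

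Both squares in Eq.~\eqref{sos} then vanish for $\kappa=1$. Differentiating at $\tau=0$ gives $\sum_kY_k^\dagger PY_k=Q^2$ and $\sum_kY_kQY_k^\dagger=P^2$. These relations imply $\sum_k\|PY_k-Y_kQ\|_2^2=0$. For any orthonormal basis $\psi,\phi$ of the plane, it follows that
\begin{equation}
Y(\psi)Y(\psi)^\dagger Y(\phi)=Y(\phi)Y(\psi)^\dagger Y(\psi).
\end{equation}
By continuity this holds for all orthogonal pairs. It is linear in $\phi$ and trivial for $\phi=\psi$, so it holds for all vectors. Writing $Y_\alpha=Y(\alpha)$ and polarizing in $\psi$, we get
\begin{equation}
\label{triple}
Y_\alpha Y_\beta^\dagger Y_\gamma=Y_\gamma Y_\beta^\dagger Y_\alpha .
\end{equation}

This is a criterion for a simultaneous Schmidt decomposition; compare Ref.~\cite{HH2004}. Indeed, Eq.~\eqref{triple} and its adjoint show that the matrices $Y_\alpha Y_\beta^\dagger$ commute. They are closed under taking adjoints, so we may choose a basis in which all of them are diagonal. Let $y_i(\alpha)$ be the $i$th row of $Y_\alpha$ in this basis. Rows with different indices $i$ are orthogonal, for all arguments. Setting $\beta=\alpha$ in Eq.~\eqref{triple} gives
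\begin{equation}
\|y_i(\alpha)\|^2\,y_i(\gamma)=\big[y_i(\gamma)y_i(\alpha)^\dagger\big]\,y_i(\alpha).
\end{equation}
Thus all rows with the same index are multiples of one vector, and $V$ has the form~\eqref{copy}.

\section{Proof of Eq.~\eqref{gain}}
\label{appD}

Put $\eta=\delta y/u$ and $R=\sqrt{|u|^2+\delta^2|y|^2}$. The nonzero entries of the Cholesky factor are
\begin{align}
L_{11}&=R,\qquad
L_{21}=\frac{\delta\,y\bar u}{|u|\sqrt{1+|\eta|^2}}+\frac{4\delta^2|y|^2}{R},\nonumber\\
L_{22}&=\frac{|\det C|}{R}=\frac{\delta|y|\,|4-\eta|}{\sqrt{1+|\eta|^2}} .
\end{align}
Let $a=\av{|u|}=\sqrt\pi/2$. Then $\av{|u|^{-1}}=2a$ and $\av{|y|}=\sqrt2\,a$.

The quadratic form $R^2$ has eigenvalues $\alpha^2$ and $\beta^2$, where $\alpha^2+\beta^2=1+2\delta^2$ and $\alpha\beta=\delta$. Its probability density is $(e^{-x/\alpha^2}-e^{-x/\beta^2})/(\alpha^2-\beta^2)$. Hence $\av{R}=a(\alpha^3-\beta^3)/(\alpha^2-\beta^2)$, and
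\begin{align}
\av{L_{11}}^2&=a^2\frac{(1+\delta+2\delta^2)^2}{1+2\delta+2\delta^2}\nonumber\\
&=a^2\big[1+3\delta^2-2\delta^3+O(\delta^4)\big].\label{L11}
\end{align}

For the other entries we use the estimates
\begin{align}
(1+|\eta|^2)^{-1/2}&=1+O(|\eta|^{3/2}),\nonumber\\
|4-\eta|(1+|\eta|^2)^{-1/2}&=4-\mathrm{Re}\,\eta+O(|\eta|^{3/2}),
\end{align}
which hold uniformly for $\eta\in\mathbb{C}$. Since $\av{|y|^{5/2}|u|^{-3/2}}$ is finite, the remainders contribute $O(\delta^{5/2})$ to $\av{L_{21}}$ and $\av{L_{22}}$.

We have $\av{y\bar u/|u|}=a$. By dominated convergence, $\av{|y|^2/R}\to\av{|y|^2/|u|}=3a$. Therefore
\begin{equation}
\label{L21}
\av{L_{21}}=a\big[\delta+12\delta^2+o(\delta^2)\big].
\end{equation}

Given $y$, the variable $u$ is complex Gaussian with mean $y/2$ and variance $1/2$. The mean of $1/u$ over a circle centered at $y/2$ is $2/y$ if the origin lies outside the circle, and zero if it lies inside. The conditional mean of $1/u$ is thus $2(1-e^{-|y|^2/2})/y$. It follows that
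\begin{equation}
\av{|y|\,y/u}=2\big\langle|y|(1-e^{-|y|^2/2})\big\rangle=(2\sqrt2-1)\,a ,
\end{equation}
and consequently
\begin{equation}
\label{L22}
\av{L_{22}}=a\big[4\sqrt2\,\delta-(2\sqrt2-1)\delta^2+o(\delta^2)\big].
\end{equation}
Adding the squares of Eqs.~\eqref{L21} and~\eqref{L22} to Eq.~\eqref{L11}, we find
\begin{equation}
\|\av{L}\|_2^2=a^2\big[1+36\delta^2+(8\sqrt2-10)\delta^3+o(\delta^3)\big].
\end{equation}
Division by $1+36\delta^2$ gives Eq.~\eqref{gain}.

\end{document}
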